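# Two sharp degree thresholds for the infinite-dimensional Christoffel function with a Gaussian reference measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a probability measure on a Hilbert space whose density with respect to a nondegenerate Gaussian measure $\gamma$ lies in $L^\kappa(\gamma)$ for some $\kappa>1$. An example is $\gamma$ conditioned on a compact set. We study the Christoffel-Darboux polynomial of $\mu$, of algebraic degree $d$ and harmonic degree $n\to\infty$, which Henrion and Lasserre proposed as a score for abnormal trajectories. We show that its value at a $\mu$-typical point has the order of the dimension $\binom{n+d}{n}$ if and only if $d=O(\sqrt n)$. In this range it has log-normal asymptotics that do not depend on $\mu$. They hold in $\gamma$-probability, outside the support as well as inside. Moreover, if $d=o(\sqrt n\log n)$, then no threshold on the score asymptotically distinguishes $\mu$ from a fixed law $\nu\ll\gamma$, however far $\nu$ lies from the support. This range is exact: for every other sequence of degrees, we construct a Gaussian measure conditioned on a compact set for which thresholding detects a translate, along a subsequence.

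## 1 Motivation

Suppose that normal trajectories are drawn from a probability measure $\mu$ on a compact subset $F$ of a Hilbert space $H$. Henrion and Lasserre [8] propose to reject a new trajectory $f$ when the Christoffel-Darboux (CD) polynomial $p^\mu_{d,n}(f)$, the reciprocal of the Christoffel function, exceeds a threshold. This score is built from the polynomials of degree at most $d$ in the first $n$ coordinates, which form a space of dimension
$$D:=\binom{n+d}{n}.$$

They prove that the score grows at least exponentially in $d$ outside $F$, and that its $\mu$-average is $D$. They also state that it grows linearly with $D$ on $F$, when $\mu$ is absolutely continuous with respect to a Gaussian measure restricted to $F$. See the discussion after Lemma 4 in [8] and in [7]. An average need not be a typical value, however, and $D$ can itself be larger than any exponential in $d$. So we ask:

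*As the number of coordinates grows, for which degrees does the CD polynomial grow like $D$, and below which degree must the test fail?*

Let $\gamma$ be a nondegenerate Gaussian measure and let $\mu=g\gamma$, where
$$g\in L^\kappa(\gamma)\quad\text{for some }\kappa>1. \tag{I}$$
We assume no regularity of $g$ or of its support. Abnormal trajectories follow another probability law $\nu\ll\gamma$. The performance of the best threshold is measured by
$$\Delta_{d,n}(\mu,\nu):=\sup_{\tau\in\mathbb R}\left|\nu(p^\mu_{d,n}>\tau)-\mu(p^\mu_{d,n}>\tau)\right|,$$
the largest gap between the detection rate and the false alarm rate. As $n\to\infty$, we prove the following.

– (i) If $d=o(\sqrt n\log n)$, then $\Delta_{d,n}(\mu,\nu)\to0$ for all such $\mu$ and $\nu$ (Theorem 1).

– (ii) If $d=O(\sqrt n)$, linear growth holds in probability, with an explicit limit law for $p^\mu_{d,n}/D$. The law is the same for normal and abnormal trajectories (Theorem 2).

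– (iii) If $d/\sqrt n\to\infty$, linear growth fails for every such $\mu$: the ratio $p^\mu_{d,n}/D$ tends to zero in $\mu$-probability. Here finite moments suffice in place of (I) (Theorem 3).

– (iv) For every sequence of degrees that is not $o(\sqrt n\log n)$, statement (i) fails for some Gaussian measure conditioned on a compact set (Theorem 4).

In particular, in this class, linear growth in the dimension and successful detection never occur together.

| Degrees | $p^\mu_{d,n}/D$ under $\mu$ | Threshold test against $\nu\ll\gamma$ |
|---|---|---|
| $d=o(\sqrt n)$ | tends to $1$ | fails for all $\mu,\nu$ |
| $d\sim c\sqrt n$ | log-normal limit | fails for all $\mu,\nu$ |
| $\sqrt n\ll d\ll\sqrt n\log n$ | tends to $0$ | fails for all $\mu,\nu$ |
| $d\ge c\sqrt n\log n$ | tends to $0$ | works for some $\gamma,\mu,\nu$, along a subsequence |

*Table 1: The four regimes under assumption (I), with $c>0$.*

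For fixed $n$ and $d\to\infty$, linear growth is classical under regularity assumptions, and the limit involves the density [10, 11]. Our results do not affect that case. For $d=1$, the score is one plus a squared truncated Mahalanobis distance. Its divergence along Gaussian trajectories is discussed by Berrendero, Bueno-Larraz and Cuevas [3]. Angiulli [1] studies the concentration of distance-based outlier scores in high dimension, through the standardized squared norm that also appears in Theorem 2. The recent work [6] addresses the computational cost of high dimension by changing the score. We know of no earlier work that identifies either threshold.

Our main tool is a filtration of the polynomial space. Most of the dimension is carried by polynomials that are nearly homogeneous in the coordinates of high index. The Remez inequality of Brudnyi and Ganzburg [5] controls these polynomials at a cost that depends on their defect of homogeneity rather than on their degree.

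**Example 1.** Let $\gamma$ be Wiener measure on $L^2([0,1])$, with any orthonormal basis. Let $F$ be a closed ball of $1/3$-Hölder functions with $\gamma(F)>0$, and let $\mu=\gamma(\cdot\mid F)$. Add the drift $t\mapsto at$ to a normal trajectory. The resulting law $\nu$ satisfies $\nu\ll\gamma$ by the Cameron-Martin theorem [4], and the distance from its support to $F$ tends to infinity with $|a|$. By (i), no fixed drift is detected when $d=o(\sqrt n\log n)$.

## 2 Preliminaries

Limits are taken along an arbitrary sequence of pairs $(d,n)$ with $d\ge1$ and $n\to\infty$. We write
$$\lambda:=d/\sqrt n,\qquad a\wedge b:=\min(a,b).$$

### 2.1 Gaussian coordinates

Let $H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $(e_k)$. Let $P_{d,n}$ be the space of polynomials of degree at most $d$ in $\langle f,e_1\rangle,\dots,\langle f,e_n\rangle$.

The Gaussian measure $\gamma$ is *nondegenerate* if its covariance operator is injective. Gram-Schmidt orthonormalization of the centered coordinates then gives affine functionals $\xi_1,\xi_2,\dots$ that are independent standard Gaussians under $\gamma$, and
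$$P_{d,n}=\mathbb R[\xi_1,\dots,\xi_n]_{\le d}.$$
Probabilities, the expectation $\mathbb E$ and the norms $\|\cdot\|_\kappa$ refer to $\gamma$ unless another measure is named.

Let $\mu=g\gamma$ be a probability measure with finite moments. This holds under (I), and also when the support is compact. The moment matrices are nonsingular, since the zero set of a nonzero polynomial is $\gamma$-null. We abbreviate $K:=p^\mu_{d,n}$. For any $L^2(\mu)$-orthonormal basis $(p_i)$ of $P_{d,n}$,
$$K(f)=\sum_{i=1}^Dp_i(f)^2=\max_{0\ne p\in P_{d,n}}\frac{p(f)^2}{\int p^2\,d\mu},\qquad \int K\,d\mu=D. \tag{1}$$

Put $g_m:=\mathbb E[g\mid\xi_1,\dots,\xi_m]$ and $g^{>m}:=\mathbb E[g\mid\xi_{m+1},\xi_{m+2},\dots]$. The martingale convergence theorems and Kolmogorov's zero-one law give
$$g_m\to g,\qquad g^{>m}\to1\qquad(m\to\infty) \tag{2}$$
in $L^1(\gamma)$. Under (I), we decrease $\kappa$ so that $\kappa':=\kappa/(\kappa-1)$ is an integer at least $2$. Then (2) also holds in $L^\kappa(\gamma)$.

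We will use repeatedly that $\mu(E)$ is uniformly small when $\gamma(E)$ is small.

### 2.2 Polar coordinates

Fix $m\ge1$, put $N:=n-m$, and write
$$u:=(\xi_1,\dots,\xi_m),\qquad y:=(\xi_{m+1},\dots,\xi_n)=r\theta,\qquad r=|y|=\sqrt N+s.$$
Under $\gamma$, the variables $u,s,\theta$ are independent. Since $|s|\le|r^2-N|/\sqrt N$,
$$\gamma(|s|>w)\le2/w^2. \tag{3}$$
The density of $r$ is proportional to $r^{N-1}e^{-r^2/2}$. By the formulas of Stirling and Taylor, the density of $s$ satisfies
$$\rho(s)=\pi^{-1/2}e^{-s^2+o(1)}\quad\text{uniformly for }|s|\le\ell,\text{ whenever }\ell^3=o(\sqrt n). \tag{4}$$
Finally,
$$N^k\le\mathbb E\,r^{2k}=\prod_{i=0}^{k-1}(N+2i)\le N^ke^{k^2/N}. \tag{5}$$

### 2.3 The Remez inequality

We write $|S|$ for the Lebesgue measure of a set $S$.

**Proposition 1** (Brudnyi and Ganzburg [5]). *Let $B\subset\mathbb R^k$ be a convex body, and let $S\subset B$ have positive measure. Every polynomial $q$ of degree at most $b$ satisfies*
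$$\max_B|q|\le\left(\frac{4k|B|}{|S|}\right)^b\sup_S|q|. \tag{6}$$

On at least half of $S$, the function $q^2$ is at most twice its average over $S$. Applying (6) to that subset gives
$$\max_Bq^2\le\frac2{|S|}\left(\frac{8k|B|}{|S|}\right)^{2b}\int_Sq^2. \tag{7}$$

## 3 A decomposition of the Christoffel-Darboux polynomial

For $0\le b\le d$, let $V_b$ be the span of the monomials $u^\alpha y^\beta\in P_{d,n}$ with $|\beta|\ge d-b$. Thus
$$\{0\}=:V_{-1}\subset V_0\subset\dots\subset V_d=P_{d,n}.$$
Choose an $L^2(\mu)$-orthonormal basis adapted to this filtration. Let $K_b$ be the sum of the squares of the $v_b:=\dim V_b-\dim V_{b-1}$ elements added at step $b$. Then $K=\sum_bK_b$.

Let $\eta_k:=\binom{N+k-1}{k}$ be the number of monomials of degree exactly $k$ in $y$, with $\eta_k=0$ for $k<0$.

**Lemma 1.** *For $0\le b\le d$, the following hold.*

*(i) For fixed $\theta$, each $p\in V_b$ has the form $p=r^{d-b}q(u,s)$ with $\deg q\le b$.*

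*(ii) $v_b\le2^{m+b}\eta_{d-b}\le2^m(2d/N)^bD$.*

*(iii) $D-\dim V_b\le D\exp\left(m-\dfrac{bn}{2(n+d)}\right)$.*

*(iv) If a measure $\sigma$ satisfies $\int p^2d\sigma\le c_b\int p^2d\mu$ for all $p\in V_b$, then $\int K_b\,d\sigma\le c_bv_b$.*

**Proof:** Statement (i) is clear for monomials, and (iv) follows by summing over basis elements. For (ii), use $v_b=\binom{m+b}{m}\eta_{d-b}$, $\eta_d\le D$ and
$$\frac{\eta_{k-1}}{\eta_k}=\frac{k}{N+k-1}\le\frac kN. \tag{8}$$

For (iii), encode a monomial as a word with $d$ stars and $n$ bars. The $n+1$ runs of stars record $d-|\alpha|-|\beta|$, then $\alpha$, then $\beta$. A monomial outside $V_b$ has more than $b$ stars in its first $m+1$ runs. It therefore has at most $m$ bars among its first $b$ letters.

For a uniformly random word, the number $X$ of these bars is hypergeometric. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [9, Theorem 4]. So the proportion of words with $X\le m$ is at most $e^m$ times the mean of $e^{-X}$, which is at most
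$$e^m\left(1-(1-e^{-1})\frac n{n+d}\right)^b\le\exp\left(m-\frac{bn}{2(n+d)}\right).\qquad\Box$$

Lemma 1 will supply upper bounds on $K$. For lower bounds we use the homogeneous harmonic polynomials of degree $k$ in $y$. They form a rotation-invariant space of dimension $h_k=\eta_k-\eta_{k-2}$ [13, Chapter IV]. Let $Y_k(y,y')$ be its reproducing kernel in $L^2(\gamma)$. Rotation invariance and homogeneity give
$$Y_k(y,y)=h_kR_k(y),\qquad R_k:=\frac{r^{2k}}{\mathbb E\,r^{2k}}. \tag{9}$$
If $d=o(n)$, then $h_d/D\to1$, by (8) and the identity $\eta_d/D=\prod_{i=N}^n\frac i{i+d}$. If $d=O(\sqrt n\log n)$, then expanding the logarithms in (5) and (9) gives
$$\log R_d=2\lambda s-\lambda^2+o(1), \tag{10}$$
uniformly for bounded $s$.

**Lemma 2.** *Assume (I). There is a positive function $G$ of $\theta$ such that*
$$K\ge\frac{h_dR_d}{G},\qquad \mathbb E|G-1|\le e^{\kappa'd^2/N}\|g^{>m}-1\|_\kappa.$$

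**Proof:** Insert the polynomial $Y_d(y,\cdot)$ in (1). This gives the first inequality, with
$$G:=\int\frac{Y_d(y,y')^2}{Y_d(y,y)}\,g^{>m}(f')\,d\gamma(f'),\qquad y':=y(f').$$
The fraction has integral $1$ in $y'$, and it depends on $y$ only through $\theta$. Since $R_d(y)$ has mean $1$ and is independent of $\theta$, the expectation of the fraction in $y$ equals
$$\mathbb E_y\left[R_d(y)\frac{Y_d(y,y')^2}{Y_d(y,y)}\right]=\frac{\mathbb E_y\,Y_d(y,y')^2}{h_d}=R_d(y').$$
Hence $\mathbb E|G-1|\le\mathbb E\big[R_d\,|g^{>m}-1|\big]$. Now apply Hölder's inequality, with $\|R_d\|_{\kappa'}\le e^{\kappa'd^2/N}$ by (5). $\Box$

## 4 Asymptotic properties

### 4.1 No detection below degree $\sqrt n\log n$

**Theorem 1.** *Assume (I) and $d=o(\sqrt n\log n)$. Then $\Delta_{d,n}(\mu,\nu)\to0$ for every probability measure $\nu\ll\gamma$.*

The proof shows that the rejection events become independent of any fixed finite set of coordinates. This is mixing in the sense of Rényi [12].

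**Proof:** It suffices to prove that $\sup_\tau|\nu(K>\tau)-\gamma(K>\tau)|\to0$ for every $\nu\ll\gamma$, because $\mu$ is one such measure. By approximation in $L^1(\gamma)$, we may assume that $\varphi:=d\nu/d\gamma$ is bounded and depends on finitely many coordinates.

Fix $\varepsilon\in(0,1)$. By (2), choose $m$ so that $\varphi$ depends only on $u$ and $\|g^{>m}-1\|_\kappa\le\varepsilon$. Put $B:=[-w,w]^{m+1}$. By (3) and Markov's inequality, we can choose $w\ge1$, independent of $n$, so that
$$\gamma\big((u,s)\notin B\big)\le\varepsilon,\qquad\mu\big((u,s)\notin B\text{ or }g_n>w\big)\le\varepsilon.$$
Below, $n$ is large. Constants $C$ may depend on $\kappa,\varepsilon,m,w$, but not on $d,n,b,J$. By (4), the density of $(u,s)$ on $B$ lies between $1/C$ and $C$.

*Step 1: an upper bound that is also valid outside the support.* Let $\tilde g:=g_n\mathbf 1_{\{(u,s)\in B,\ g_n\le w\}}$. Since $\mathbb E[g_n\mid\theta]=\mathbb E[g^{>m}\mid\theta]$, we have
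$$\big\|\mathbb E[\tilde g\mid\theta]-1\big\|_1\le2\varepsilon.$$
So the set $\Theta:=\{\theta:\mathbb E[\tilde g\mid\theta]\ge1/2\}$ has probability at least $1-4\varepsilon$. For $\theta\in\Theta$, the set
$$S_\theta:=\{(u,s)\in B:\ g_n(u,s,\theta)\ge1/4\}$$
has probability at least $1/(4w)$, and hence $|S_\theta|\ge1/C$. The event $\Omega:=\{\theta\in\Theta,\ (u,s)\in B\}$ has probability at least $1-5\varepsilon$.

Let $p=r^{d-b}q\in V_b$. The ratio between any two values of $r^{2(d-b)}$ on $B$ is at most $e^{C\lambda}$. Apply (7) to $q$ and $S_\theta$, and integrate over $\Theta$. We obtain
$$\int_\Omega p^2\,d\gamma\le C^{b+1}e^{C\lambda}\int p^2\,d\mu.$$
For $J\ge0$, write $K_{>J}:=\sum_{b>J}K_b$ and $K_{\le J}:=K-K_{>J}$. Since $d/n\to0$, Lemma 1(ii) and (iv) give
$$\int_\Omega K_{>J}\,d\gamma\le e^{C\lambda}(Cd/n)^{J+1}D. \tag{11}$$

*Step 2: truncation of the filtration.* By Lemma 2 and Markov's inequality, $G\le2e^{\kappa'd^2/N}/\varepsilon$ with probability at least $1-\varepsilon$. Together with (10), this gives
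$$K\ge De^{-C(1+\lambda^2)}$$
on a subset of $\Omega$ of probability at least $1-6\varepsilon$. Now apply Markov's inequality to (11). There is a constant $C_1$ such that, for each $J$,
$$\frac{K_{>J}}K\le e^{C_1(1+\lambda^2)}\left(\frac{C_1\lambda}{\sqrt n}\right)^{J+1} \tag{12}$$
on a subset of $\Omega$ of probability at least $1-7\varepsilon$. Choose
$$J:=\left\lfloor\frac{10C_1\lambda^2}{\log n}\right\rfloor.$$
The hypothesis $\lambda=o(\log n)$ gives $J=o(\lambda)$. Also $e^{C_1\lambda^2}\le n^{(J+1)/10}$, so the right side of (12) is at most
$$e^{C_1}\big(C_1\lambda n^{-2/5}\big)^{J+1}\le C\lambda n^{-2/5}.$$
This is both $o(1)$ and $o(\lambda)$. Hence $\log K=\log K_{\le J}+o(\lambda)$, uniformly on that subset.

*Step 3: the first coordinates have a negligible effect.* By Lemma 1(i),
$$K_{\le J}=r^{2(d-J)}Q_\theta(u,s),$$
where $Q_\theta$ is a nonnegative polynomial of degree at most $2J$. It is not identically zero, because $V_0$ contains the $d$-th power of every coordinate of $y$.

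If $J\ge1$ and $0<c<1$, then (6) shows that
$$\left|\{(u,s)\in B:\ Q_\theta<c^{2J}\max_BQ_\theta\}\right|\le4(m+1)|B|\,c.$$
If $J=0$, this set is empty. Fix $c$, independent of $n$, so that the set has probability at most $\varepsilon$. On the rest of $B$,
$$\log Q_\theta=\log\max_BQ_\theta+O(J).$$
Moreover, $2(d-J)\log(1+s/\sqrt N)=2\lambda s+o(\lambda)$ on $B$. Consequently,
$$\log K=2\lambda s+\Phi(\theta)+o(\lambda) \tag{13}$$
uniformly on a subset of $\Omega$ of probability at least $1-8\varepsilon$. Here $\Phi(\theta):=(d-J)\log N+\log\max_BQ_\theta$.

*Step 4: thresholds.* Since $K\ge1$, only $\tau>0$ matters. Let
$$E_\tau:=\{2\lambda s+\Phi(\theta)>\log\tau\}.$$
Where (13) holds, this event can differ from $\{K>\tau\}$ only if $s$ lies in an interval of length $o(1)$ determined by $\theta$ and $\tau$. The variable $s$ is independent of $\theta$ and has bounded density on $[-w,w]$. So the symmetric difference of the two events has probability at most $8\varepsilon+o(1)$, uniformly in $\tau$.

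The event $E_\tau$ is independent of $u$, so $\nu(E_\tau)=\gamma(E_\tau)$. Therefore
$$\limsup\ \sup_\tau|\nu(K>\tau)-\gamma(K>\tau)|\le8\varepsilon(1+\|\varphi\|_\infty).$$
Let $\varepsilon\to0$. $\Box$

### 4.2 Linear growth up to degree $\sqrt n$

Let $Z_n:=(2n)^{-1/2}\sum_{k=1}^n(\xi_k^2-1)$.

**Theorem 2.** *Assume (I) and $d=O(\sqrt n)$. Then*
$$\frac{p^\mu_{d,n}}D-\exp\big(\sqrt2\,\lambda Z_n-\lambda^2\big)\longrightarrow0\quad\text{in }\gamma\text{-probability}.$$
*If $\lambda\to c$, then under every probability measure $\nu\ll\gamma$, including $\mu$, the ratio $p^\mu_{d,n}/D$ converges in law to $\exp(\sqrt2\,cZ-c^2)$, where $Z$ is a standard Gaussian variable.*

The proof combines a one-sided estimate with the known total mass, a device familiar from Bergman kernel asymptotics [2].

**Proof:** By passing to subsequences, we may assume that $\lambda\to c$. Put
$$X:=K/D,\qquad W:=\exp(\sqrt2\,\lambda Z_n-\lambda^2).$$
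By the central limit theorem, $W$ converges in law to the stated variable, which has mean $1$ and second moment $e^{2c^2}$.

For fixed $m$, we have $Z_n-\sqrt2\,s\to0$ in probability. So (10) gives $R_d/W\to1$ in probability. By Lemma 2,
$$X\ge(1-o(1))\frac{R_d}G,\qquad\limsup\mathbb E|G-1|\le e^{\kappa'c^2}\|g^{>m}-1\|_\kappa.$$
Neither $X$ nor $W$ depends on $m$. Letting $m\to\infty$ and using (2), we get $(W-X)_+\to0$ in probability.

Now fix $L\ge1$. Theorem 1 with $\nu=\gamma$, together with (1), gives
$$\mathbb E(X\wedge L)=\int_0^L\gamma(X>\tau)\,d\tau=\int(X\wedge L)\,d\mu+o(1)\le1+o(1).$$
On the other hand, $\lim\mathbb E(W\wedge L)\ge1-e^{2c^2}/L$. The identity $|a-b|=a-b+2(b-a)_+$ then yields
$$\limsup\mathbb E|X\wedge L-W\wedge L|\le e^{2c^2}/L.$$
The left side is nondecreasing in $L$, so it vanishes for every $L$. Since $W$ is bounded in probability, $X-W\to0$ in probability. Theorem 1 transfers the limit law from $\gamma$ to $\nu$. $\Box$

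**Remark 1.** These results are compatible with the exponential lower bound of [8, Lemma 5]. If $d\to\infty$ and $d=O(\sqrt n)$, then $D\ge(n/d)^d$ grows faster than every exponential in $d$. By Theorem 2, so does the score of a typical normal trajectory.

### 4.3 No linear growth beyond degree $\sqrt n$

The next result does not use (I). It applies in particular to every compactly supported $\mu\ll\gamma$.

**Theorem 3.** *Let $\mu\ll\gamma$ have finite moments, and assume $d/\sqrt n\to\infty$. Then, for every $M\ge1$,*
$$\mu\left(p^\mu_{d,n}\ge D\exp\Big(-M\,\frac{d\wedge n}{\sqrt n}\Big)\right)\longrightarrow0.$$

**Proof:** Fix $\varepsilon>0$. Choose $\varepsilon'\in(0,\varepsilon]$ so that $\gamma(E)\le\varepsilon'$ implies $\mu(E)\le\varepsilon$. Choose $w\ge1$ with $2/w^2+1/w\le\varepsilon'$, and then $z>w$ with
$$z-w-18M\log\big(16(z+w+1)\big)\ge2M. \tag{14}$$
Put $c_z:=\frac12e^{-(z+1)^2}$. By (2), choose $m$ so that $\|g_n-g_m\|_1\le\varepsilon'c_z/(4w)$ for all $n\ge m$. For large $n$, (4) gives $\rho\ge c_z$ on $[z,z+1]$.

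Call $(u,\theta)$ *good* if the set
$$S:=\{s\in[z,z+1]:\ g_n(u,s,\theta)\ge1/(2w)\}$$
has length at least $1/2$. If $g_m(u)\ge1/w$ and $(u,\theta)$ is not good, then
$$\mathbb E\big[\,|g_n-g_m|\ \big|\ u,\theta\big]\ge\frac{c_z}{4w}.$$
This happens with $\gamma$-probability at most $\varepsilon'$. Also $\mu(g_m<1/w)\le1/w\le\varepsilon$. Hence the event
$$\Omega:=\{(u,\theta)\text{ is good},\ |s|\le w,\ g_n\le w\}$$
satisfies $\mu(\Omega)\ge1-3\varepsilon$.

Let $b:=\lceil8M\lambda\rceil$. Then $b\le9M\lambda$ for large $n$, and $b/d\to0$. Take $p=r^{d-b}q\in V_b$. For good $(u,\theta)$, apply (7) to $q(u,\cdot)$, with the set $S$ and the interval $[-w,z+1]$. Integrating over $(u,\theta)$ gives
$$\int_\Omega p^2\,d\mu\le\frac{8w^2}{c_z}\big(16(z+w+1)\big)^{2b}\left(\frac{\sqrt N+w}{\sqrt N+z}\right)^{2(d-b)}\int p^2\,d\mu.$$
For large $n$, the last power is at most $e^{-\lambda(z-w)}$. By (14),
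$$\int_\Omega p^2\,d\mu\le Ce^{-2M\lambda}\int p^2\,d\mu\qquad(p\in V_b),$$
with $C$ independent of $n$.

Use this bound for the basis elements in $V_b$, and the trivial bound $1$ for the others. By Lemma 1(iii) and the inequality $dn/(n+d)\ge(d\wedge n)/2$,
$$\frac1D\int_\Omega K\,d\mu\le Ce^{-2M\lambda}+e^m\exp\left(-\frac{4M\lambda n}{n+d}\right)\le(C+e^m)\,e^{-2M(d\wedge n)/\sqrt n}.$$
Since $(d\wedge n)/\sqrt n\to\infty$, Markov's inequality bounds the probability in the statement by $3\varepsilon+o(1)$. $\Box$

Combining Theorems 2 and 3 gives the first threshold.

**Corollary 1.** *Under (I), the sequence $\log(p^\mu_{d,n}/D)$ is bounded in $\mu$-probability if and only if $d=O(\sqrt n)$.*

## 5 An example where detection succeeds

We now show that the logarithm in Theorem 1 is exact. The example is a product of balls with thin spikes attached near the hyperplane $\xi_1=0$. The spikes penalize polynomials that do not vanish to high order on this hyperplane, and this makes the score sensitive to $\xi_1$.

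### 5.1 Construction

In Sections 5.1 and 5.2 we assume that
$$\lambda\ge c\log n\quad\text{for some }c\in(0,1],\qquad d/n\to0. \tag{15}$$
Put
$$L:=\log\frac nd,\qquad\ell:=\lambda\wedge L^2,\qquad j:=\left\lfloor\frac{\lambda\ell}{6L}\right\rfloor,\qquad\psi(s):=e^{2\lambda s-s^2}.$$
Then $\ell\to\infty$ and $j\to\infty$. Moreover,
$$\frac{\ell^3}{\sqrt n}\le\frac{\ell^2d}n\le L^4e^{-L}\to0,\qquad\frac jd\to0,\qquad\frac j\lambda\ge\frac17\left(\frac\lambda L\wedge L\right)\ge\frac c7, \tag{16}$$
where the last inequalities hold for large $n$.

We select a subsequence $(d_i,n_i)$ inductively, starting from $n_0:=1$ and $\delta_0:=1$. At stage $i$, use the polar coordinates of Section 2.2 with $m=n_{i-1}$ and $n=n_i$. Put $w:=2^{i+1}$, and define $\delta>0$ by
$$\delta^{2j+1}\psi(\ell)=\psi(w). \tag{17}$$
If $\ell\ge4w$ and $j\ge1$, then
$$\log\frac{\psi(\ell)}{\psi(w)}\ge\lambda\ell-2\lambda w\ge\frac{\lambda\ell}2\ge(2j+1)L.$$
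Hence
$$\delta\le d/n. \tag{18}$$

Quantities at stage $i$ carry the index $i$ when necessary. We take $n_i$ so large that $\ell\ge4w$, $j\ge m$ and $\delta_i\le\delta_{i-1}$, and that the estimates stated for large $n$ in the proof of Lemma 3 hold. None of these requirements involves later stages.

Let $\gamma$ be the law of
$$\xi_1e_1+\sum_{i\ge1}\frac{2^{-i}}{\sqrt{N_i}+\ell_i}\sum_{n_{i-1}<k\le n_i}\xi_ke_k,$$
with independent standard Gaussian variables $\xi_k$. It is a nondegenerate Gaussian measure on $H$. Write $t:=\xi_1$, and define
$$F_i:=\{|t|\le1\}\cap\bigcap_{k\le i}\Big(\{s_k\le w_k\}\cup\{|t|\le\delta_k,\ s_k\le\ell_k\}\Big),\qquad F:=\bigcap_iF_i.$$
The set $F$ is closed, and the $i$-th block of each of its elements has norm at most $2^{-i}$. So $F$ is compact.

By (3), $\sum_i\gamma(s_i>w_i)\le1/6$. Hence $\gamma(F)\ge\frac56\gamma(|t|\le1)>\frac12$. Let $\mu:=\gamma(\cdot\mid F)$. The same bound on the later blocks shows that
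$$\tfrac12\mathbf 1_{F_i}\le g_{n_i}\le2\cdot\mathbf 1_{F_i}. \tag{19}$$

### 5.2 Scores of normal and abnormal trajectories

**Lemma 3.** *There is an absolute constant $A\ge1$ with the following property. At every stage, put $\Gamma:=\eta_{d-j}/\psi(w)$. Then, for all $z\in[1,w]$,*
$$\int_{\{|s|\le z\}}K\,d\mu\le A^je^{4\lambda z}\,\Gamma, \tag{20}$$
$$K\ge(t^2/A)^je^{-4\lambda z}\,\Gamma\quad\text{at every point of }H\text{ with }s\ge-z. \tag{21}$$

**Proof:** The letter $A$ denotes absolute constants, which may increase from line to line. The function $\psi$ is increasing on $[-\ell,\ell]$, and $\psi(s-1)\ge e^{-2\lambda}\psi(s)$ for $s\ge1$.

By (16), $2d\log(1+s/\sqrt N)=2\lambda s+o(1)$ uniformly for $|s|\le\ell$. Together with (4), this gives, for large $n$,
$$A^{-b-1}\le\frac{r^{2(d-b)}\rho(s)}{N^{d-b}\psi(s)}\le A^{b+1}\qquad(0\le b\le d,\ |s|\le\ell). \tag{22}$$

*Upper bound.* Write $u=(t,u')$ and fix $(u',\theta)$. The corresponding section of $F_i$ in the $(t,s)$-plane is either empty or of the form
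$$\{|t|\le\alpha,\ s\le w\}\cup\{|t|\le\delta,\ s\le\ell\},\qquad\delta\le\alpha\le1.$$
By Lemma 1(i), a polynomial $p\in V_b$ restricts to
$$p=r^{d-b}\sum_{a=0}^bt^aq_a(s),\qquad\deg q_a\le b-a.$$
Let $I$ be $N^{-(d-b)}$ times the integral of $p^2$ over the section, with respect to the law of $(t,s)$ under $\gamma$. Let $I_z$ be the same quantity for the part of the section where $|s|\le z$.

The Gaussian density of $t$ is bounded above and below on $[-1,1]$. Also, for any $x>0$, the quantities
$$\int_{-x}^x\Big(\sum_{a\le b}c_at^a\Big)^2dt\qquad\text{and}\qquad\sum_{a\le b}x^{2a+1}c_a^2$$
agree up to a factor $A^{b+1}$. To see this, rescale to $x=1$ and expand in Legendre polynomials, whose coefficients grow at most exponentially.

Restrict the integral $I$ to the strips $w-1\le s\le w$ and $\ell-1\le s\le\ell$. With (22), we obtain
$$\alpha^{2a+1}\psi(w)\int_{w-1}^wq_a^2\le A^{b+1}e^{2\lambda}I,\qquad\delta^{2a+1}\psi(\ell)\int_{\ell-1}^\ell q_a^2\le A^{b+1}e^{2\lambda}I.$$
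Use the first inequality when $a\ge j$. When $a<j$, use the second one, together with (17) and $\alpha\le1$. Applying (7) on $[-\ell,\ell]$ gives, in both cases,
$$\alpha^{2a+1}\max_{[-\ell,\ell]}q_a^2\le A^{b+1}\frac{e^{2\lambda}}{\psi(w)}\,(16\ell)^{2(b-a)}\delta^{2(j-a)_+}\,I.$$
By (16) and (18), $16\ell\delta\le1$ for large $n$. So the factor $(16\ell)^{2(b-a)}\delta^{2(j-a)_+}$ is largest at $a=b\wedge j$, where it equals
$$\omega_b:=\begin{cases}\delta^{2(j-b)},&b\le j,\\(16\ell)^{2(b-j)},&b\ge j.\end{cases}$$
Sum over $a$, use (22) again, and note that $z\psi(z)\le e^{2\lambda z}$. This gives
$$I_z\le A^{b+1}\frac{e^{4\lambda z}}{\psi(w)}\,\omega_b\,I.$$
Integrate over $(u',\theta)$ and use (19). Lemma 1(ii) and (iv) then yield
$$\int_{\{|s|\le z\}}K\,d\mu\le\frac{e^{4\lambda z}}{\psi(w)}\sum_{b=0}^dU_b,\qquad U_b:=2^mA^{b+1}\omega_b\,\eta_{d-b}.$$
By (8) and (18), for large $n$,
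$$\frac{U_{b+1}}{U_b}\le A(16\ell)^2\frac dN\quad(j\le b<d),\qquad\frac{U_{b-1}}{U_b}\le\delta^2\,\frac{N+d}{d-j}\le\frac{4d}n\quad(1\le b\le j).$$
Both bounds tend to zero, so $\sum_bU_b\le2U_j$ for large $n$. Since $m\le j$, this proves (20).

*Lower bound.* Put $k:=d-j$. At the point with coordinates $(t,u',y)$, insert in (1) the polynomial
$$p(t',y'):=(t')^j\,Y_k(y,y').$$
By (19), homogeneity, and the independence of $r$ and $\theta$,
$$\int p^2\,d\mu\le2\,Y_k(y,y)\,\frac{\mathbb E[r^{2k}\mathbf 1_{\{s\le w\}}]+\delta^{2j+1}\mathbb E[r^{2k}\mathbf 1_{\{s\le\ell\}}]}{\mathbb E\,r^{2k}}.$$
For $x\in\{w,\ell\}$, split the expectation at $s=0$ and use (22):
$$\mathbb E[r^{2k}\mathbf 1_{\{s\le x\}}]\le N^k\big(1+A^{j+1}x\psi(x)\big)\le A^{j+1}N^ke^\lambda\psi(x).$$
Hence (9) and (17) give
$$K\ge\frac{t^{2j}\,h_k\,r^{2k}}{4A^{j+1}N^ke^\lambda\psi(w)}.$$
For large $n$, we have $h_k\ge\eta_k/2$, and $r^{2k}\ge N^ke^{-3\lambda z}$ whenever $s\ge-z$. This proves (21). $\Box$

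### 5.3 The detection threshold

**Theorem 4.** *Consider a sequence of degrees with $n\to\infty$ and*
$$\limsup\frac d{\sqrt n\log n}>0.$$
*There are a nondegenerate Gaussian measure $\gamma$ and a compact set $F$ with $\gamma(F)>0$, both depending on the sequence, such that $\mu=\gamma(\cdot\mid F)$ has the following property. For every $\varepsilon>0$, some translate $\nu$ of $\mu$ along $e_1$ satisfies $\nu\ll\gamma$, $\nu(F)=0$ and*
$$\limsup\ \sup_\tau\big[\nu(p^\mu_{d,n}>\tau)-\mu(p^\mu_{d,n}>\tau)\big]\ge1-\varepsilon.$$
*If $\limsup d/(\sqrt n\log n)=\infty$, then one can take $\varepsilon=0$.*

**Proof:** Pass to a subsequence with $\lambda\ge c\log n$ for some $c\in(0,1]$. For the last assertion, choose it so that $\lambda/\log n\to\infty$. In both cases below, $\gamma$ has diagonal covariance, so translates along $e_1$ remain absolutely continuous with respect to $\gamma$.

Suppose first that $d\ge c'n$ along a further subsequence, with $c'>0$. Take any nondegenerate $\gamma$ with diagonal covariance, and any compact $F$ of positive measure. Put $a:=\max_F|\langle f,e_1\rangle|$. Let $\nu$ be the translate of $\mu$ by $(T+1)ae_1$, with $T>1$. Inserting $\langle f,e_1\rangle^d$ in (1) shows that $K\ge T^{2d}$ holds $\nu$-almost surely. On the other hand,
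$$\mu(K>nD)\le1/n,\qquad nD\le2^{2n+d}\le2^{(2/c'+1)d}.$$
A large fixed $T$ gives the conclusion with $\varepsilon=0$.

Otherwise (15) holds, and we use the construction of Section 5.1. Let $\nu$ be the translate of $\mu$ by $(T+1)e_1$, with $T>1$. Under $\nu$ we have $t\ge T$, and $s$ has the same law as under $\mu$. By (3) and (19), both measures give mass at most $4/z^2$ to $\{|s|>z\}$. Choose
$$\tau:=(2A)^je^{4\lambda z}\,\Gamma.$$
For $z\in[1,w]$, Lemma 3 and Markov's inequality give
$$\mu(K>\tau)\le\frac4{z^2}+2^{-j},\qquad\nu(K>\tau)\ge1-\frac4{z^2}\quad\text{if }T^2>2A^2e^{8z\lambda/j}.$$
Fix $z\ge1$ with $8/z^2\le\varepsilon$, and take $T^2:=3A^2e^{56z/c}$. By (16), both estimates apply at all large stages. This proves the first assertion.

If $\lambda/\log n\to\infty$, then $j/\lambda\to\infty$ by (16). In that case take $T^2:=3A^2e^8$ and $z_i:=w_i\wedge(j_i/\lambda_i)$, which tends to infinity. $\Box$

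Combining Theorems 1 and 4 gives the second threshold.

**Corollary 2.** *Consider a sequence of degrees with $n\to\infty$. Then $\Delta_{d,n}(\mu,\nu)\to0$ holds for every nondegenerate Gaussian $\gamma$, every compactly supported $\mu$ satisfying (I) and every $\nu\ll\gamma$ if and only if $d=o(\sqrt n\log n)$.*

## 6 Conclusion

For measures with an $L^\kappa$ density, $\kappa>1$, with respect to a nondegenerate Gaussian measure, the CD polynomial is typically of the order of the dimension exactly when $d=O(\sqrt n)$. Threshold tests fail for all such measures, against all absolutely continuous alternatives, exactly when $d=o(\sqrt n\log n)$. So the harmonic degree cannot be increased freely at a given algebraic degree: the fluctuations of the added coordinates eventually hide any fixed anomaly of this kind.

These results concern the population score without regularization. We have not treated empirical or regularized moment matrices. The set constructed in Section 5 is not convex, and we do not know whether the range of Theorem 1 can be extended for Gaussian measures conditioned on convex sets.
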